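\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\W{\mathbb{W}}
\def\Fc{\mathcal{F}}
\def\Dc{\mathcal{D}}
\def\Nc{\mathcal{N}}
\def\Sc{\mathcal{S}}
\def\1{\mathbf{1}}
\def\av{\overline{\mathbb{E}}}
\def\dev{\mathrm{dev}}

\title{\bf Model Risk after Static Hedging with All Two-Date Options:\\ a Sharp Logarithmic Rate around the\\ Bachelier and Black--Scholes Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

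\begin{abstract}
We determine how much model risk survives calibration to every option written on two dates, a family that contains all vanilla and all forward-start options. The reference is the one-asset Bachelier or Black--Scholes model on $N$ equally spaced dates. For large $N$, the set of martingale models with exactly the same two-date marginals has Wasserstein radius of order $1/\sqrt{\log N}$. With three dates the radius is $O(N^{-1/8})$. For an explicit three-date payoff, the distributionally robust price on a Wasserstein or adapted Wasserstein ball of radius $r$ exceeds the reference price by an amount of order $\min(r,1/\sqrt{\log N})$. Its first-order model risk therefore stays bounded away from zero while its total model risk vanishes. The upper bound comes from a fourth-moment identity read across dyadic scales. The lower bound comes from a Newton iteration on mixtures of models, which yields exact calibration.
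\end{abstract}

\section{Introduction}

\paragraph{Model Risk after Calibration.}
Two arbitrage-free models can agree on all liquid options and disagree on an exotic one; see Cont \cite{Cont}. The full range of calibrated prices is the subject of robust hedging and martingale optimal transport, as in Hobson \cite{Hob98} and Beiglb\"ock, Henry-Labord\`ere \& Penkner \cite{BHP}. Distributionally robust optimization (DRO) localizes the question to a ball of radius $r$ around a reference model. Its first-order expansion in $r$ is due to Bartl, Drapeau, Ob\l\'oj \& Wiesel \cite{BDOW} for the Wasserstein distance, and to Bartl \& Wiesel \cite{BW} for the adapted distance. Jiang \& Ob\l\'oj \cite{JO} and Sauldubois \& Touzi \cite{ST} added the martingale constraint, and higher orders are studied by Sauldubois \cite{S2}.

Our starting point is Sauldubois \cite{S}, who fixes both marginals of a two-period martingale. He identifies the first-order optimal semi-static hedge, using an implicit function theorem to build exactly calibrated perturbations, and observes numerically that the second maturity removes a substantial part of the sensitivity. This raises two questions. How much model risk can static instruments remove when dates and instruments become numerous? And for which radii does the first-order sensitivity then describe that risk?

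\paragraph{From Vanilla Options to Two-Date Options.}
Vanilla options of all maturities do not remove model risk. This is shown by the fake Brownian motions of Hamza \& Klebaner \cite{HK} and Albin \cite{Alb}, and by the fake exponential Brownian motion of Hobson \cite{Hob13}. Forward-start options, whose prices vanillas leave undetermined (see Hobson \& Neuberger \cite{HN}), are the natural instruments to add. We allow every payoff depending on two dates, so that calibration fixes all two-dimensional marginals.

Without the martingale property, the $k$-dimensional marginals do not determine Brownian motion for any $k$, by F\"ollmer, Wu \& Yor \cite{FWY}. They also note that four-dimensional marginals fix the quadratic variation, so that L\'evy's theorem applies to martingales. The case of two dates turns out to be critical: the model is identified in the limit, but extremely slowly.

\paragraph{Our contribution: the exact order of the residual model risk.}
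Let the reference be the one-asset Bachelier or Black--Scholes model on $N$ equally spaced dates, with $N$ large and, for convenience, a multiple of $12$. Let $R_k(N)$ be the largest Wasserstein distance from the reference to a martingale model with the same $k$-date marginals. We prove that
$$
\frac{c}{\sqrt{\log N}}\le R_2(N)\le\frac{C}{\sqrt{\log N}}
\qquad\text{and}\qquad R_3(N)\le CN^{-1/8}.
$$
The logarithmic rate is attained by a fixed three-date payoff and by the straddle on realized variance. For the former we find the order of the DRO value at every radius. It is linear up to radius $1/\sqrt{\log N}$ and saturates beyond it.

The main difficulty is the lower bound. We must perturb the volatility by $c/\sqrt{\log N}$ while preserving about $N^2/2$ joint laws exactly, Gaussian tails included. The linearized constraints lose derivatives, and the estimates must be sharp in $N$. In place of the implicit function theorem of \cite{S} we use the fact that calibration errors are linear under mixtures of models. Each error is cancelled by mixing in a new perturbation of the reference model, so the linearized problem only has to be solved at the Gaussian law. Regularity is restored by adding noise and randomly changing time.

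Restoring marginals by a mixture is an idea from \cite{Hob13}. Alternating smoothing with quadratically convergent corrections is the method of Nash \cite{Nash} and Moser \cite{Mos}.

\section{Notations and Definitions}

Fix $\sigma\ge0$ and a multiple $N$ of $12$. Let $(X_1,\dots,X_N)$ be the canonical process on $\R^N$, with $X_0=0$. The index $i$ stands for the date $i/N$. The reference model $\mu$ is the law of a standard Brownian motion sampled at these dates. The asset is
$$
S_i:=X_i\ \text{ if }\sigma=0\text{ (Bachelier)},\qquad
S_i:=e^{\sigma X_i-\sigma^2i/(2N)}\ \text{ if }\sigma>0\text{ (Black--Scholes)}.
$$
Let $\rm M$ be the set of laws under which $S$ is a martingale, and
$$
\Pi^{\rm M}_k:=\big\{\nu\in{\rm M}:\ (X_{i_1},\dots,X_{i_k})\text{ has the same law under $\nu$ and $\mu$, for all }i_1,\dots,i_k\big\}.
$$

\begin{Definition}
The Wasserstein distance $\W_2(\mu,\nu)$ is the infimum of $\E[\max_i|X_i-X_i'|^2]^{1/2}$ over all couplings $(X,X')$ of $\mu$ and $\nu$. The adapted distance $\W_2^{\rm ad}\ge\W_2$ is the infimum over bi-causal couplings. These are the couplings for which, for each $i$, $(X'_j)_{j\le i}$ is independent of $X$ given $(X_j)_{j\le i}$, and likewise with $X$ and $X'$ exchanged. We set
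$$
R_k(N):=\sup\{\W_2(\mu,\nu):\nu\in\Pi_k^{\rm M}\}.
$$
\end{Definition}

We write $\|\cdot\|_q$ for the $\mathbb L^q$ norm and $\langle x\rangle:=1+|x|$. The standard Gaussian measures on $\R$ and $\R^2$ are $\gamma$ and $\gamma_2$, and $\varphi$ is the density of $\gamma$. For $0<\rho<1$ let
$$
T_\rho\psi(x):=\int\psi\big(\rho x+\sqrt{1-\rho^2}\,x'\big)\gamma(dx').
$$
If $\xi\sim(1+\theta\psi)\gamma$ and $B\sim\gamma$ are independent, then $\rho\xi+\sqrt{1-\rho^2}B\sim(1+\theta T_\rho\psi)\gamma$.

\begin{Definition}
Let $n\ge2$. A \emph{profile} is a continuous function $\psi:\R\to[-1,1]$ with $\int\psi\,d\gamma=0$ and $|\int x\psi\,d\gamma|\le n^{-1/2}$.
\end{Definition}

The operators $T_\rho$ map profiles to profiles.

\section{Main Results}

In the two theorems below, the constants $c,C,N_0>0$ depend only on $\sigma$, and $N\ge N_0$ is a multiple of $12$.

\subsection{The Size of the Calibrated Set}

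\begin{Theorem}\label{thm:radius}
We have
$$
\frac{c}{\sqrt{\log N}}\le R_2(N)\le\frac{C}{\sqrt{\log N}}
\qquad\text{and}\qquad R_3(N)\le CN^{-1/8}.
$$
\end{Theorem}

\begin{Remark}
$\bullet$ The upper bound on $R_2$ only uses the laws of the increments $X_j-X_i$, that is, the forward-start smiles. The lower bound shows that all other two-date options together improve it by at most a constant factor.

\noindent$\bullet$ We do not claim that the exponent $1/8$ is optimal. Several assets and non-constant reference volatilities are not treated.
\end{Remark}

\subsection{Robust Prices at Every Radius}

Consider the three-date payoff and the variance straddle
$$
\Phi:=X_{N/12}\,X_{N/4}\,X_N^2,\qquad \Psi:=\Big|\sum_{i=1}^N(X_i-X_{i-1})^2-1\Big|.
$$
For $\mathbf d\in\{\W_2,\W_2^{\rm ad}\}$, define the constrained DRO value
$$
G_{\mathbf d}(r):=\sup\big\{\E^\nu[\Phi]:\ \nu\in\Pi_2^{\rm M},\ \mathbf d(\mu,\nu)\le r\big\}.
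$$

\begin{Theorem}\label{thm:dro}
For both distances and all $r\ge0$,
$$
c\min\Big(r,\frac1{\sqrt{\log N}}\Big)\le G_{\mathbf d}(r)-G_{\mathbf d}(0)\le C\min\Big(r,\frac1{\sqrt{\log N}}\Big).
$$
Moreover, $c/\sqrt{\log N}\le\sup_{\nu\in\Pi_2^{\rm M}}\E^\nu[\Psi]\le C/\sqrt{\log N}$, whereas $\E^\mu[\Psi]\le\sqrt{2/N}$.
\end{Theorem}

\begin{Remark}
$\bullet$ The lower derivative of $G_{\mathbf d}$ at $0$ is at least $c$ for every $N\ge N_0$, although $\sup_rG_{\mathbf d}(r)-G_{\mathbf d}(0)\to0$. Thus the small-radius and high-frequency limits do not commute, and the crossover occurs at radius $1/\sqrt{\log N}$.

\noindent$\bullet$ Take any portfolio of $\mu$-integrable two-date options, bought at their reference prices, together with any bounded dynamic position in $S$. Its gain has mean zero under every $\nu\in\Pi_2^{\rm M}$. Superhedging $\Phi$ or $\Psi$ with such portfolios therefore costs a premium of order at least $1/\sqrt{\log N}$, however large the positions are.
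\end{Remark}

\subsection{Exactly Calibrated Perturbations}

The lower bounds follow from the next result. It says that a coin toss can shift the volatility over a macroscopic period without being visible at any pair of dates.

\begin{Proposition}\label{prop:exact}
For every $\eta\in(0,1)$ there are $\rho\in[\frac12,1)$ and $c_\eta>0$ with the following property. Let $n\ge2$, let $\psi$ be a profile and let $0<r\le c_\eta/\sqrt{\log(3n)}$. Then some filtered space carries a random sign $\varepsilon$ and adapted processes $(M_t)_{n\le t\le3n}$ and $(\theta_t)_{n\le t<3n}$ such that:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $\varepsilon$ and $M_n$ are $\Fc_n$-measurable and independent, $\varepsilon$ is fair, and $M_n\sim\Nc(0,n)$;
\item $|\theta_t|\le\frac12$, $\theta_t=0$ for $t<2n$, and $M_{t+1}-M_t$ has law $(1+\theta_tT_\rho\psi)\gamma$ given $\Fc_t$;
\item $\E[\theta_t\,|\,M_s,M_t]=0$ for all $n\le s\le t$;
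\item $\sum_{t=2n}^{3n-1}\E[(\theta_t-r\varepsilon)^2]\le\eta r^2n$.
\end{enumerate}
\end{Proposition}

Condition (iii) is a two-date analogue of the mimicking condition of Gy\"ongy \cite{Gy}. Together with (ii), it makes $M_{t+1}-M_t$ standard Gaussian and independent of $(M_s,M_t)$. By induction on $t$, every pair $(M_s,M_t)$ has exactly its Brownian law.

\section{Proofs}

In Subsections \ref{sub:up} and \ref{sub:low} we write $M:=\sqrt N X$, $\xi_i:=M_i-M_{i-1}$ and $a:=\sigma/\sqrt N\le1$. Constants there may depend on $\sigma$.

\subsection{The Upper Bounds}\label{sub:up}

Let $\nu\in\rm M$ satisfy $M_j-M_i\sim\Nc(0,j-i)$ for all $i<j$. Put $d_i:=(e^{a\xi_i-a^2/2}-1)/a$, or $d_i:=\xi_i$ if $\sigma=0$. These are martingale differences, and in every $\mathbb L^q$ with $q<\infty$,
\begin{equation}\label{eq:d}
d_i=\xi_i+\tfrac a2(\xi_i^2-1)+O(a^2).
\end{equation}

Let $H$ be the largest integer with $2^H\le\sqrt N$, and let $N'$ be the largest multiple of $2^H$ with $N'\le N$. For $0\le l\le H$, cut $\{1,\dots,N'\}$ into consecutive \emph{$l$-blocks} of length $2^l$. Let $q_I$ be the average of $d_i^2$ over a block $I$, and let $q_l(i):=q_I$ for $i$ in the $l$-block $I$. Let $q_l^-(i)$ be the value on the preceding $l$-block, with $q_l^-:=1$ on the first $l$-block of each $H$-block.

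We write $\av[Z]:=\frac1{N'}\sum_{i\le N'}\E[Z(i)]$ and set
$$
v_l:=\av[(q_l-1)^2],\qquad\Delta_j:=q_{j-1}-q_j,\qquad w_j:=\av[\Delta_j^2]=v_{j-1}-v_j.
$$
The last equality holds because $\Delta_j$ sums to zero on each $j$-block. Note that $v_0\le C$.

\begin{Lemma}\label{lem:scales}
We have $v_l\le C/H$ for all $l\ge H/3$. Moreover, $\av[(q_l-q_l^-)^2]\le C/H^2$ for some $l\in[H/3,2H/3]$.
\end{Lemma}

\begin{Lemma}\label{lem:coupling}
For $l\le H$, and for $s=q_l^-$ or $s=1$,
$$
\W_2(\mu,\nu)^2\le C\big(\av|q_l-s|+v_l+2^{-l/2}\big).
$$
\end{Lemma}

We first deduce the upper bounds and then prove the two lemmas.

\begin{proof}[\bf Proof of the upper bounds in Theorems \ref{thm:radius} and \ref{thm:dro}]
Apply Lemma \ref{lem:coupling} with $s=q_l^-$ at the scale $l$ given by Lemma \ref{lem:scales}. This gives $\W_2(\mu,\nu)^2\le C/H\le C/\log N$.

By \eqref{eq:d}, $\E^\nu[\Psi]\le\sqrt{v_H}+CN^{-1/2}\le C/\sqrt{\log N}$, while $\E^\mu[\Psi^2]=2/N$. All coordinates are Gaussian under $\mu$ and $\nu$, so the Cauchy--Schwarz inequality yields
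\begin{equation}\label{eq:lip}
|\E^\nu[\Phi]-\E^\mu[\Phi]|\le C\,\W_2(\mu,\nu).
\end{equation}
This gives the upper bound on $G_{\mathbf d}$.

Now let $\nu\in\Pi_3^{\rm M}$ and $i<j$. If $\sigma=0$, then
$$
\E[(\xi_i^2-1)\xi_j^2]=\E[(\xi_i^2-1)M_j^2]-\E[(\xi_i^2-1)M_{j-1}^2]=0,
$$
since each term involves three dates. If $\sigma>0$, then $\E[(\xi_i^2-1)\xi_j]=0$ for the same reason, and $\E[(\xi_i^2-1)d_j]=0$. Using \eqref{eq:d}, we get $\E[(\xi_i^2-1)(\xi_j^2-1)]=O(a)$ in both cases. Hence $v_H\le CN^{-1/2}$, and Lemma \ref{lem:coupling} with $l=H$ and $s=1$ gives $\W_2(\mu,\nu)^2\le CN^{-1/4}$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:scales}]
\textbf{Step 1.} Fix an $l$-block $I$ with $l<H$, and put $m:=2^l$. For $i\in I$ let
$$
D_i:=\sum_{k\in I,\,k<i}d_k,\qquad J_i:=D_i^2-\sum_{k\in I,\,k<i}d_k^2=2\sum_{k\in I,\,k<i}D_kd_k.
$$
Burkholder's inequality gives $\|D_i\|_4\le C\sqrt m$, hence $\|J_i-J_{i'}\|_2\le C\sqrt{m|i-i'|}$. Expanding the fourth power one step at a time,
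$$
\E\Big[\Big(\sum_{i\in I}d_i\Big)^4\Big]=6\sum_{i\in I}\E[D_i^2d_i^2]+O(m^{3/2})
=3m^2\E[q_I^2]+6\sum_{i\in I}\E[J_id_i^2]+O(m^{3/2}).
$$
By \eqref{eq:d}, the left side equals $3m^2(1+O(a\sqrt m))$, and $\E[q_I]=1+O(a)$. Since $m\le\sqrt N$, we obtain
\begin{equation}\label{eq:fourth}
\E[(q_I-1)^2]=-\frac2{m^2}\sum_{i\in I}\E[J_id_i^2]+O(m^{-1/2}).
\end{equation}

\noindent\textbf{Step 2.} Suppose that $I$ is the right half of an $(l+1)$-block, with left half $I^-$. On $I$,
$$
d_i^2=q_{I^-}+2\Delta_{l+1}(i)+\sum_{j=1}^l\Delta_j(i).
$$
The martingale property gives $\E[J_iq_{I^-}]=0$. In the sum of $J_i\Delta_j(i)$ over a $j$-block, $j\le l$, we may subtract from $J_i$ its first value on that block. What remains has $\mathbb L^2$ norm at most $C\sqrt{m2^j}$. Also $\|J_i\|_2\le Cm$.

We average \eqref{eq:fourth} over the right halves and apply the Cauchy--Schwarz inequality. For the left halves we use $(q_{I^-}-1)^2\le2(q_I-1)^2+8\Delta_{l+1}^2$ and $w_{l+1}\le C\sqrt{w_{l+1}}$. This gives
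\begin{equation}\label{eq:ricc}
v_l\le C\sum_{j=1}^{l+1}2^{(j-l)/2}\sqrt{w_j}+C2^{-l/2},\qquad 0\le l<H.
\end{equation}

\noindent\textbf{Step 3.} Multiply \eqref{eq:ricc} by $l+1$, sum over $l<H$, and use $v_l=v_H+\sum_{j>l}w_j$:
$$
\frac{H^2}2v_H+\frac12\sum_{j=1}^Hj^2w_j\le C\sum_{j=1}^Hj\sqrt{w_j}+C\le\frac14\sum_{j=1}^Hj^2w_j+C'H.
$$
Thus $H^2v_H+\sum_jj^2w_j\le CH$, which implies the first claim.

We have $q_l=q_H+\sum_{j>l}\Delta_j$, and $\Delta_j$ is constant on $(j-1)$-blocks. Its jumps between consecutive $l$-blocks therefore have mean square at most $C2^{l-j}w_j$. Treating the first $l$-block of each $H$-block separately,
$$
\av[(q_l-q_l^-)^2]\le C\Big(\sum_{j>l}2^{(l-j)/2}\sqrt{w_j}\Big)^2+C2^{l-H}\le C\sum_{j>l}2^{(l-j)/2}w_j+C2^{l-H}.
$$
The sum of the right side over $l\in[H/3,2H/3]$ is at most $C/H$. One of its terms is therefore at most $C/H^2$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:coupling}]
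We use Skorokhod's embedding, as in Hall \& Heyde \cite[Theorem A.1]{HH}. A martingale with differences $d_i\in\mathbb L^4$ can be realized as a Brownian motion sampled at increasing stopping times. The $i$-th gap between these times has the same conditional mean as $d_i^2$ given the past, and second moment at most $C\E[d_i^4]$.

Let $I_1,I_2,\dots$ be the $l$-blocks, $m:=2^l$, and let $s_k>0$ be the value of $s$ on $I_k$. It is known before $I_k$ starts. Conditionally on the earlier blocks, embed $(d_i)_{i\in I_k}$ in a new independent Brownian motion $B^k$, and call $A_k$ the total time used. Then $\|A_k-mq_{I_k}\|_2\le C\sqrt m$.

The variables $Z_k:=B^k_{ms_k}/\sqrt{s_k}$ are independent with law $\Nc(0,m)$. The differences $B^k_{A_k}-Z_k$ are martingale differences in $k$, and
$$
\E[(B^k_{A_k}-Z_k)^2]\le2\E|A_k-ms_k|+2m\E[(s_k-1)^2].
$$
Since $\av[(s-1)^2]\le v_l$, Doob's inequality bounds the mean square of their largest partial sum by $CN(\av|q_l-s|+v_l+m^{-1/2})$.

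By \eqref{eq:d}, $\xi_i-d_i=-\frac a2(d_i^2-1)+O(a^2)$. So the maximum of $|\sum_{i\le j}(\xi_i-d_i)|$ over block ends $j$ has mean square at most $C(Nv_l+1)$.

Finally, complete the partial sums of $(Z_k)$ to a Gaussian walk of $N$ steps. Every date is within $\sqrt N$ steps of a block end, and both processes have Gaussian increments. The remaining oscillations thus have a maximum of mean square at most $C\sqrt N\log N\le CNm^{-1/2}$. Dividing by $N$ concludes the proof.
\end{proof}

\subsection{The Lower Bounds}\label{sub:low}

For a profile $\psi$ and $|\theta|\le\frac12$, let $\Gamma(\theta,\cdot)$ be the increasing bijection of $\R$ that maps $\gamma$ to $(1+\theta\psi)\gamma$. Differentiating the equality of distribution functions gives
$$
(1+\theta\psi(\Gamma))\,\varphi(\Gamma)\,\partial_\theta\Gamma=-\int_{-\infty}^\Gamma\psi\,d\gamma.
$$
The right side is bounded in absolute value by $\gamma([|\Gamma|,\infty))\le\sqrt{\pi/2}\,\varphi(\Gamma)$. Hence
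\begin{equation}\label{eq:Gamma}
|\Gamma(\theta,x)-x|\le3|\theta|,\qquad\Big|\int(\Gamma(\theta,x)-x)\,\gamma(dx)\Big|\le|\theta|n^{-1/2}.
\end{equation}

\begin{proof}[\bf Proof of the lower bounds in Theorems \ref{thm:radius} and \ref{thm:dro}]
\textbf{Step 1.} Put $n:=N/3$, $m_*:=e^{-1/2}/(4(3+\sigma))$ and $\eta:=(m_*/6)^2$. With $\rho$ from Proposition \ref{prop:exact}, choose
$$
\psi(x):=\frac{e^{-1/2}-\cos x-\tan(\rho a/2)\sin x}{3+\sigma}.
$$
This is a profile, and $\int e^{\rho ax}\psi\,d\gamma=0$. It follows that $\int e^{ax}T_\rho\psi\,d\gamma=0$. The moments $m_k:=\int x^kT_\rho\psi\,d\gamma$ satisfy $|m_1|\le N^{-1/2}$ and $m_*\le m_2\le1$, with $m_1=0$ if $\sigma=0$. So every kernel $(1+\theta T_\rho\psi)\gamma$ preserves the martingale property of $S$. We apply the proposition with any $0<r\le c_\eta/\sqrt{\log N}$.

\smallskip\noindent\textbf{Step 2.} We now read the coin from the first $n$ steps. Let $(M_i)_{i\le n}$ be a Gaussian walk, and set
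$$
b_1:=M_{n/4}-\tfrac12M_{n/2},\qquad b_2:=M_{3n/4}-\tfrac12(M_{n/2}+M_n),\qquad\varepsilon:={\rm sgn}(b_1b_2).
$$
The variables $b_1,b_2\sim\Nc(0,n/8)$ and $(M_{n/2},M_n)$ are independent. For each $s\le n$, one of the two bridges, on $[0,n/2]$ or on $[n/2,n]$, can be reflected without changing $(M_{s-1},M_s,M_n)$. This reflection flips $\varepsilon$. Hence $\varepsilon$ is fair and independent of $(M_{s-1},M_s,M_n)$.

Continue the walk with the process of Proposition \ref{prop:exact}, conditioned on the value of $(\varepsilon,M_n)$. Pairs of dates in $[0,n]$, or in $[n,3n]$, have their Brownian law. For $s<n<t$, the variables $M_s$ and $M_t$ are independent given $M_n$, so this pair has its Brownian law too. The law $\nu$ of $M/\sqrt N$ therefore belongs to $\Pi_2^{\rm M}$.

\smallskip\noindent\textbf{Step 3.} In its own filtration, $M$ has kernels $(1+\bar\theta_tT_\rho\psi)\gamma$, where $\bar\theta_t:=\E[\theta_t|M_1,\dots,M_t]$. With $\Gamma$ associated to $T_\rho\psi$, the relations $\xi_{t+1}=\Gamma(\bar\theta_t,W_{t+1}-W_t)$ define a Gaussian walk $W$. It generates the same filtration as $M$, so the coupling is bi-causal. By \eqref{eq:Gamma}, Doob's inequality and (iv),
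\begin{equation}\label{eq:AW}
\W_2^{\rm ad}(\mu,\nu)\le C_1r.
\end{equation}

\noindent\textbf{Step 4.} We have $\E[M_t]=0$ and $\|m_2+2m_1M_t\|_2\le3$. By (ii) and (iv),
$$
\E[\varepsilon M_{3n}^2]=\sum_{t=2n}^{3n-1}\E[\varepsilon\theta_t(m_2+2m_1M_t)]\ge rn(m_*-3\sqrt\eta)=\frac{rnm_*}2.
$$
Write $\E[M_{3n}^2|\varepsilon,M_n]=f_0(M_n)+\varepsilon f_1(M_n)$. By calibration, $f_0(x)=x^2+2n$, as in the reference model. Also $\E[\varepsilon M_{n/4}M_{3n/4}|M_n]=\E|b_1b_2|=n/(4\pi)$. Therefore
$$
\E^\nu[\Phi]-\E^\mu[\Phi]=\frac n{4\pi N^2}\,\E[\varepsilon M_{3n}^2]\ge cr.
$$
Together with \eqref{eq:AW}, this gives the lower bound on $G_{\mathbf d}$: for a ball of radius $r'>0$, take $r=\min(r'/C_1,c_\eta/\sqrt{\log N})$.

Now take $r=c_\eta/\sqrt{\log N}$. The lower bound on $R_2(N)$ follows from \eqref{eq:lip}. Finally,
$$
\E^\nu[\Psi]\ge\frac1N\sum_{i=1}^N\E[\varepsilon(\xi_i^2-1)]=\frac{m_2}N\sum_{t=2n}^{3n-1}\E[\varepsilon\theta_t]\ge cr. \qedhere
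$$
\end{proof}

\subsection{A Newton Iteration by Mixtures}

It remains to prove Proposition \ref{prop:exact}. From now on $C$ denotes absolute constants. We fix $n\ge2$ and a number $L\ge\log(3n)$.

For a path $x$ and $n\le s<t$, define $\zeta_{s,t}(x)=(z,y)$ by
$$
\zeta_{s,t}(x):=\Big(\frac{tx_s-sx_t}{\sqrt{st(t-s)}},\frac{x_t}{\sqrt t}\Big)
=O_{s,t}\begin{pmatrix}x_s/\sqrt s\\(x_t-x_s)/\sqrt{t-s}\end{pmatrix},
\quad O_{s,t}:=\frac1{\sqrt t}\begin{pmatrix}\sqrt{t-s}&-\sqrt s\\\sqrt s&\sqrt{t-s}\end{pmatrix}.
$$
If $W$ is a Brownian motion, then $\zeta_{s,t}(W)\sim\gamma_2$.

Our time changes will insert Gaussian steps between the date at which a perturbation is decided and the date at which it acts. The next definition records this lag.

\begin{Definition}\label{def:scheme}
A \emph{scheme} $\Sc$ with profile $\psi$ and lags less than $h$ consists of $(\varepsilon,M)$ as in Proposition \ref{prop:exact}(i), with $M$ adapted, and of bounded $\Fc_t$-measurable variables $\theta_t^\ell$, $0\le\ell<h$. These vanish unless $t\ge2n$ and $t+\ell<3n$. With $\theta_t:=\sum_\ell\theta^\ell_{t-\ell}$, we require:
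\begin{enumerate}[label=(\alph*)]
\item $|\theta_t|\le\frac12$, and $M_{t+1}-M_t$ has law $(1+\theta_t\psi)\gamma$ given $\Fc_t$;
\item $\theta_t=\dots=\theta_{t+\ell-1}=0$ on $\{\theta_t^\ell\ne0\}$.
\end{enumerate}
Its \emph{defects}, which are signed measures on $\R^2$, and its \emph{deviation} are
$$
\Dc^\ell_{s,t}(f):=\E[\theta_t^\ell f(\zeta_{s,t}(M))],\quad n\le s<t,
\qquad\dev(\Sc):=\frac1{nr^2}\sum_{t=2n}^{3n-1}\E[(\theta_t-r\varepsilon)^2].
$$
The scheme is \emph{driven by} an $(\Fc_t)$-Brownian motion $W$ if $M_n=W_n$ and $M_{t+1}-M_t=\Gamma(\theta_t,W_{t+1}-W_t)$.
\end{Definition}

A mixture of schemes with the same profile, selected at time $n$, is a scheme. Defects and deviation are affine under mixtures. By (b), the $\ell$ steps following $t$ are independent Gaussians on $\{\theta_t^\ell\ne0\}$. Integrating them out gives, for $n\le s\le t$,
\begin{equation}\label{eq:TV}
|\E[\theta_tf(M_s,M_t)]|\le h\,\sup|f|\,\max_{\ell,s',t'}\|\Dc^\ell_{s',t'}\|_{\rm TV}.
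\end{equation}

We measure defects against Gaussian kernels. For $0<\delta\le\frac1{10}$, let $\mathcal A_\delta$ be the set of $2\times2$ matrices $A$ with singular values in $[\frac14,1-\delta]$ and $A_{22}\ge\frac14$. Let $k_A(x,\zeta)$ be the density at $\zeta$ of $\Nc(Ax,I-AA^\top)$ with respect to $\gamma_2$. It is also the density at $x$ of $\Nc(A^\top\zeta,I-A^\top A)$ with respect to $\gamma_2$. In particular $\log k_A$ is concave in $x$. From these two descriptions, for $A\in\mathcal A_\delta$ and $\zeta=(z,y)$,
\begin{gather}
k_A(x,\zeta)\le\delta^{-1}\min\big(e^{|\zeta|^2/2},\,e^{|x|^2-|\zeta|^2/64}\big),\label{eq:k1}\\
k_A(x+x',\zeta)\le k_A(x,\zeta)\,e^{2|x'|(|x|+|\zeta|)/\delta},\label{eq:k2}\\
|A^\top\zeta|\ge|\zeta|/4,\qquad|(A^\top\zeta)_2|\ge|y|/4-|z|.\label{eq:k3}
\end{gather}
A $C^1$ function $f$ is a \emph{$(\delta,\zeta)$-test} if, for some $A\in\mathcal A_\delta$,
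$$
|f(x)|+|\nabla f(x)|\le\langle x\rangle^3\langle\zeta\rangle^3k_A(x,\zeta)\qquad\text{for all }x.
$$
For $K\ge1$ we use the weights
$$
\omega_K(z):=\min\big(e^{|z|},L^{1/4}e^{-|z|/K}\big),\qquad\Omega_K(z,y):=e^{-|y|/K}\omega_K(z).
$$
Note that $\Omega_K(\zeta)\ge e^{-2|\zeta|/K}$ and that $\log\omega_K$ is $1$-Lipschitz.

\begin{Definition}
A scheme is \emph{weakly $(\alpha,K,\delta)$-calibrated} if $|\Dc_{s,t}^\ell(f)|\le\frac\alpha L\Omega_K(\zeta)$ for all $\ell,s,t,\zeta$ and all $(\delta,\zeta)$-tests $f$. It is \emph{strongly $(\alpha,K)$-calibrated} if $\Dc^\ell_{s,t}=u^\ell_{s,t}\gamma_2$ for smooth functions satisfying
$$
|u^\ell_{s,t}|+|\nabla u^\ell_{s,t}|+(t-s)|u^\ell_{s+1,t}-u^\ell_{s,t}|\le\frac\alpha L\,\Omega_K.
$$
The third term is omitted when $s=t-1$.
\end{Definition}

Given $\alpha\in(0,\frac13]$ and $K\ge1$, we set
\begin{equation}\label{eq:R}
R:=32K\log(L/\alpha),\qquad K':=2^{14}K\log(1/\alpha),\qquad\text{so that}\quad32\le R\le\frac{K'(1+\log L)}{512}.
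\end{equation}
A random variable $\vartheta$ is \emph{$\beta$-confined at time $t$} if it vanishes unless $\max_{n\le s<t}|\zeta_{s,t}(W)|\le2R$, and if
$$
|\vartheta|\le\beta R^3,\qquad\big\|\vartheta\,e^{|W_t|/(K\sqrt t)}\big\|_q\le\beta q\quad\text{for all }q\ge2.
$$

The iteration uses three lemmas, which are proved in the next three subsections.

\begin{Lemma}[Smoothing]\label{lem:smooth}
Let $\Sc$ be weakly $(\alpha,K,\delta)$-calibrated, with profile $\psi$ and lags less than $h$. Then there is a strongly $(Ch^2\delta^{-4}\alpha,K)$-calibrated scheme with profile $T_{1-2\delta}\psi$, lags less than $2h$, and deviation at most $\dev(\Sc)+3\delta$.
\end{Lemma}

\begin{Lemma}[Linearized problem]\label{lem:lin}
Fix $\ell$ and $t$ in a strongly $(\alpha,K)$-calibrated scheme, with $\alpha\le\frac13$. There is a functional $\vartheta_t^\ell$ of $(W_u)_{u\le t}$ which is $CK'\alpha L^{-1/2}$-confined at time $t$ and satisfies, for all $s$ and all $(\delta,\zeta)$-tests $f$,
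$$
\big|\E[\vartheta_t^\ell f(\zeta_{s,t}(W))]-\Dc_{s,t}^\ell(f)\big|\le C(K')^C\delta^{-1}\frac{\alpha^2}L\,\Omega_{K'}(\zeta).
$$
It vanishes if the defects $\Dc^\ell_{s,t}$ vanish for all $s$.
\end{Lemma}

\begin{Lemma}[Quadratic remainder]\label{lem:quad}
Consider a scheme driven by $W$, with lags less than $h$, in which each $\theta_t^\ell$ is $\beta$-confined at time $t$. If $h\beta R^5\le\delta$, then for all $(\delta,\zeta)$-tests $f$,
$$
\big|\Dc^\ell_{s,t}(f)-\E[\theta_t^\ell f(\zeta_{s,t}(W))]\big|\le C(K')^C\delta^{-1}(h\beta)^2\,\Omega_{K'}(\zeta).
$$
\end{Lemma}

We also need a classical description of the Brownian bridge. Fix $t$ and let $\tau_s:=\frac12\log\frac s{t-s}$ for real $s\in[n,t-1]$. As a function of $\tau=\tau_s$, the first coordinate of $\zeta_{s,t}(W)$ is a stationary Ornstein--Uhlenbeck process $z_\tau$ with generator $\mathcal L=\partial_z^2-z\partial_z$. It is independent of $y=W_t/\sqrt t$. Its time interval $[\tau_-,\tau_+]$ has length at most $\frac12\log(6n)\le L$. Since $\mathcal L\cosh\le1$, optional stopping gives
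\begin{equation}\label{eq:exit}
\P\Big(\sup_{[\tau,\tau_+]}|z|\ge R\,\Big|\,z_\tau\Big)\le\frac{\cosh z_\tau+L}{\cosh R}.
\end{equation}

\begin{proof}[\bf Proof of Proposition \ref{prop:exact}]
\textbf{Step 1: parameters.} Let $\delta_j:=\eta2^{-j}/100$ for $j\ge0$, and $\rho:=\prod_j(1-2\delta_j)$. Choose $K_0\ge1$ with $\gamma(|y|>K_0)\le\eta/4$. For a small $c=c_\eta$, put
$$
L:=c^2/r^2\ge\log(3n),\qquad\alpha_j:=c^{(3/2)^j},\qquad K_{j+1}:=2^{14}K_j\log(1/\alpha_j).
$$
At stage $j$ we use \eqref{eq:R} with $(\alpha,K)=(\alpha_j,K_j)$, so that $K'=K_{j+1}$, and we take $\delta=\delta_j$ and $h=2^j$.

Let $P_j$ denote any quantity of the form $C(2^jK_{j+1}/\delta_j)^C$. Then
$$
\log P_j\le C_\eta(j+1)^2+C(j+1)\log\log(1/c),\qquad\log(1/\alpha_j)=(3/2)^j\log(1/c).
$$
Only finitely many choices of $C$ occur below. So we can fix $c\le\eta/24$, depending only on $\eta$, such that
\begin{equation}\label{eq:small}
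P_j\,\alpha_j^{1/3}\le1\qquad\text{for all }j\ge0.
\end{equation}
We construct schemes $\Sc_j$, $j\ge1$, that are strongly $(\alpha_j,K_j)$-calibrated and have lags less than $2^j$.

\smallskip\noindent\textbf{Step 2: the initial scheme.} Let $\varepsilon$ be independent of $W$. Take the scheme driven by $W$, with profile $\psi$, $h=1$ and, for $2n\le t<3n$,
$$
\theta_t^0:=r\varepsilon\,\1\Big\{|W_t|\le K_0\sqrt t,\ \sup_{[\tau_-,\tau_+]}|z|<R\Big\}.
$$
By \eqref{eq:exit}, its deviation is at most $\eta/4+(2+L)/\cosh R\le\eta/4+6c\le\eta/2$.

The variable $\theta_t^0$ is $2r$-confined, with $r=\alpha_0L^{-1/2}$. The condition $2rR^5\le\delta_0$ follows from \eqref{eq:R} and \eqref{eq:small}, because $(1+\log L)^5\le C\sqrt L$. Moreover $\E[\theta_t^0f(\zeta_{s,t}(W))]=0$, since $\varepsilon$ is fair. By Lemma \ref{lem:quad}, the scheme is weakly $(P_0\alpha_0^2,K_1,\delta_0)$-calibrated. Lemma \ref{lem:smooth} and \eqref{eq:small} then give $\Sc_1$.

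\smallskip\noindent\textbf{Step 3: correction.} Given $\Sc_j$, let $\vartheta_t^\ell$ be provided by Lemma \ref{lem:lin}. Let $(\ell_*,p_*)$ be uniform on $\{0,\dots,h-1\}^2$, known at time $n$ and independent of $(\varepsilon,W)$. Define $\Sc_j'$ as the scheme driven by $W$, with the profile of $\Sc_j$ and
$$
\theta_t^\ell:=-\frac{h^2(1-\delta)}\delta\,\1\{\ell=\ell_*,\ t\equiv p_*\bmod h\}\,\vartheta_t^\ell.
$$
Its perturbations act at dates that are $h$ apart, so Definition \ref{def:scheme}(b) holds. They are $\beta$-confined with $h\beta\le P_j\alpha_jL^{-1/2}$. As in Step 2, $h\beta R^5\le\delta$, and in particular $|\theta_t|\le\frac12$. Since $\alpha_j^{2/3}\le c$ for $j\ge1$, \eqref{eq:small} also gives $\|\theta_t\|_2\le2h\beta\le r$. Hence $\dev(\Sc_j')\le4$.

Let $\Dc$ and $\Dc'$ be the defects of $\Sc_j$ and $\Sc_j'$ with indices $(\ell,s,t)$. The corresponding defect of the mixture $(1-\delta)\Sc_j+\delta\Sc_j'$, applied to $f$, equals
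$$
(1-\delta)\Big(\Dc(f)-\E[\vartheta_t^\ell f(\zeta_{s,t}(W))]\Big)+\delta\Big(\Dc'(f)-\E[\theta_t^\ell f(\zeta_{s,t}(W))]\Big).
$$
By Lemmas \ref{lem:lin} and \ref{lem:quad}, the mixture is weakly $(P_j\alpha_j^2,K_{j+1},\delta_j)$-calibrated. Lemma \ref{lem:smooth} and \eqref{eq:small} give $\Sc_{j+1}$, with $\dev(\Sc_{j+1})\le\dev(\Sc_j)+7\delta_j$.

\smallskip\noindent\textbf{Step 4: the limit.} All deviations are at most $\eta/2+7\sum_j\delta_j\le\eta$. The profiles converge to $T_\rho\psi$ in $\mathbb L^1(\gamma)$. The laws of $(\varepsilon,M,\theta)$ are tight, because $|\theta_t|\le\frac12$ and the kernels are bounded by $\frac32\gamma$. Take a weak limit point, with the filtration generated by $(\varepsilon,M,\theta)$. Properties (i), (ii) and (iv) pass to the limit by testing against bounded continuous functions. The right side of \eqref{eq:TV} is at most $C2^j\alpha_j\sup|f|$, which tends to $0$. This gives (iii).
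\end{proof}

\subsection{Smoothing by Noise and Time Change}

\begin{proof}[\bf Proof of Lemma \ref{lem:smooth}]
\textbf{Step 1: the new scheme.} Let $(\lambda,\varsigma)$ be uniform on $[1-\delta,1]\times[0,\delta n]$, and let $B$ be a Brownian motion. Take them independent of each other and of $\Sc$. Set
$$
\Lambda^\circ(t):=\lambda(t-n)-\varsigma,\qquad\Lambda(t):=n+\lceil\Lambda^\circ(t)^+\rceil,\qquad\varrho:=1-2\delta.
$$
Then $\Lambda(n)=n$, the increments of $\Lambda$ are $0$ or $1$, and $t-3\delta n\le\Lambda(t)\le t$. Define $\tilde M_n:=\varrho M_n+\sqrt{1-\varrho^2}B_n$ and
$$
\tilde M_{t+1}-\tilde M_t:=\begin{cases}\varrho(M_{\Lambda(t+1)}-M_{\Lambda(t)})+\sqrt{1-\varrho^2}(B_{t+1}-B_t)&\text{if }\Lambda(t+1)>\Lambda(t),\\B_{t+1}-B_t&\text{otherwise.}\end{cases}
$$
The information at time $t$ consists of $(\lambda,\varsigma)$, $\Fc_{\Lambda(t)}$ and $(B_u)_{u\le t}$. For $t\ge2n$ and $t+\ell<3n$, put $t':=\Lambda(t)$, $\ell':=\Lambda(t+\ell)-\Lambda(t)$ and
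$$
\tilde\theta_t^\ell:=\theta_{t'}^{\ell'}\1_E,\qquad E:=\big\{\Lambda(t-1)<\Lambda(t),\ \Lambda(t+\ell)<\Lambda(t+\ell+1),\ t'\ge2n,\ \ell'<h\big\}.
$$
So $\theta_{t'}^{\ell'}$ is decided when $\Lambda$ first reaches $t'$, and it acts when $\Lambda$ leaves $t'+\ell'$. Consequently $\tilde\theta_t=\theta_{\Lambda(t)}\1\{\Lambda(t+1)>\Lambda(t)\}$, and conditions (a) and (b) hold with profile $T_\varrho\psi$. The lags are less than $2h$ because $\lambda\ge\frac12$.

All dates in $[2n,3n)$, except $3n-\Lambda(3n)\le3\delta n$ of them, correspond one-to-one to dates of $\Sc$ in $[2n,3n)$. At the exceptional dates $\tilde\theta_t=0$. This gives the bound on the deviation.

\smallskip\noindent\textbf{Step 2: regularity in space.} Let $s':=\Lambda(s)$. Given $(\lambda,\varsigma)$, on $E$, the vector $\zeta_{s,t}(\tilde M)$ is the sum of $A\zeta_{s',t'}(M)$ and an independent $\Nc(0,I-AA^\top)$ variable, where
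$$
A=A(s;s',t'):=\varrho\,O_{s,t}\,{\rm diag}\Big(\sqrt{\frac{s'}s},\sqrt{\frac{t'-s'}{t-s}}\Big)O_{s',t'}^\top.
$$
We check that $A\in\mathcal A_\delta$. First, $s'/s\in[\frac13,1]$ and $A_{22}=\varrho\sqrt{t'/t}\ge\frac14$. Next, $(t'-s')/(t-s)\in[\lambda/2,1]$. Indeed, if $s'=n$, then $t'-s'\ge n\ge(t-s)/2$. Otherwise $t'-s'>\lambda(t-s)-1$, and $t'-s'\ge1$ on $E$.

The new defects therefore have the smooth densities
\begin{equation}\label{eq:u}
u^\ell_{s,t}(\zeta)=\E\Big[\1_E\,\Dc^{\ell'}_{\Lambda(s),t'}\big(k_{A(s;\Lambda(s),t')}(\cdot,\zeta)\big)\Big].
\end{equation}
The function $\log k_A$ is a quadratic polynomial in $(x,\zeta)$. Its coefficients are $O(\delta^{-1})$, and their derivatives in $A$ are $O(\delta^{-2})$. Hence $k_A(\cdot,\zeta)$ and its first derivatives in $\zeta$ and $A$ are $(\delta,\zeta)$-tests up to a factor $C\delta^{-3}$. This bounds $|u^\ell_{s,t}|+|\nabla u^\ell_{s,t}|$ by $C\delta^{-3}\frac\alpha L\Omega_K$. It also gives the required bound on $(t-s)|u^\ell_{s+1,t}-u^\ell_{s,t}|$ when $t-s\le1/\delta$.

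\smallskip\noindent\textbf{Step 3: regularity in time.} Let $t-s>1/\delta$. For real $p\in[s,s+1]$ and $s'\in\{\Lambda(s),\Lambda(s+1)\}$, the two ratios in $A(p;s',t')$ lie in $[\frac13,1+2\delta]$ on $E$. So $A(p;s',t')\in\mathcal A_\delta$, and $|\partial_pA|\le C/(t-s)$. Replacing the first argument $s$ of $A$ by $s+1$ therefore changes \eqref{eq:u} by at most $C\delta^{-3}(t-s)^{-1}\frac\alpha L\Omega_K$.

With that argument frozen, the integrand in \eqref{eq:u} is a function of
$$
V_s:=\big(\Lambda(s),\Lambda(t-1),\Lambda(t),\dots,\Lambda(t+\ell+1)\big).
$$
This function is bounded by $C\delta^{-3}\frac\alpha L\Omega_K$ on the supports of $V_s$ and $V_{s+1}$. It suffices to show that their laws are within $Ch^2/(\delta(t-s))$ in total variation. Put
$$
\hat\lambda:=\lambda-\frac\lambda{t-s},\qquad\hat\varsigma:=\varsigma-\frac{\lambda(t-n)}{t-s}.
$$
This linear map has determinant $1-\frac1{t-s}$. It moves $\lambda$ by at most $\frac1{t-s}$ and $\varsigma$ by at most $\frac{2n}{t-s}$. Hence it changes the law of $(\lambda,\varsigma)$ by at most $C/(\delta(t-s))$ in total variation.

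The corresponding function $\hat\Lambda^\circ$ satisfies $\hat\Lambda^\circ(s)=\Lambda^\circ(s+1)$ and $|\hat\Lambda^\circ(i)-\Lambda^\circ(i)|\le|i-t|/(t-s)$. Given $\lambda$, the variable $\Lambda^\circ(i)$ is uniform on an interval of length at least $\delta$. It is therefore within $x$ of an integer with probability at most $6x/\delta$. Summing over $t-1\le i\le t+\ell+1$ gives $\P(\hat V_s\ne V_{s+1})\le Ch^2/(\delta(t-s))$, which concludes the proof.
\end{proof}

\subsection{The Linearized Problem}

We look for one random variable with prescribed conditional expectations given each pair $(W_s,W_t)$. This plays the role of the Fredholm equation in \cite{S}. We solve it explicitly, with a forward--backward martingale decomposition in the spirit of Lyons \& Zheng \cite{LZ}.

\begin{proof}[\bf Proof of Lemma \ref{lem:lin}]
\textbf{Step 1: an exact solution.} We condition on $y$ and omit it from the notation. Define $u(\tau_s,z):=u^\ell_{s,t}(z,y)$ for integers $s$, and interpolate linearly in $\tau$. Since $\tau_{s+1}-\tau_s\ge\frac1{2(t-s)}$, we have $|\partial_\tau u|\le2\frac\alpha L\Omega_K$.

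The second marginal of $\Dc_{s,t}^\ell$ does not depend on $s$, so $\int\partial_\tau u\,d\gamma=0$. Set
$$
b(\tau,z):=\frac1{\varphi(z)}\int_{-\infty}^z\partial_\tau u\,d\gamma=-\frac1{\varphi(z)}\int_z^\infty\partial_\tau u\,d\gamma,
\qquad\text{so that}\quad\partial_zb-zb=\partial_\tau u.
$$
For $x\ge0$ we have $\varphi(|z|+x)\le\varphi(z)e^{-x^2/2}$ and $\omega_K(|z|+x)\le e^x\omega_K(z)$. Hence $|b|\le C\frac\alpha L\Omega_K$. Define, with a Stratonovich integral,
$$
Y:=\frac12\Big(u(\tau_-,z_{\tau_-})+u(\tau_+,z_{\tau_+})-\int_{\tau_-}^{\tau_+}\mathcal Lu(\tau,z_\tau)\,d\tau-\int_{\tau_-}^{\tau_+}b(\tau,z_\tau)\circ dz_\tau\Big).
$$

Fix $\tau$, and write $dz=-z\,d\tau+\sqrt2\,dB$. Apply It\^o's formula on $[\tau,\tau_+]$. Apply it also on $[\tau_-,\tau]$ to the time-reversed process, which has the same generator and for which $b$ changes sign. We obtain
\begin{equation}\label{eq:LZ}
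Y=u(\tau,z_\tau)+Y^++Y^-,\qquad Y^+=\frac1{\sqrt2}\int_\tau^{\tau_+}(\partial_zu-b)\,dB.
\end{equation}
Here $Y^-$ is the analogous integral of $\partial_zu+b$ for the reversed process started at time $\tau$. Both integrands are bounded by $C\frac\alpha L\Omega_K$. In particular $\E[Y|z_\tau]=u(\tau,z_\tau)$ for every $\tau$.

\smallskip\noindent\textbf{Step 2: localization.} Let $Y_R:=Y\,\1\{\sup_{[\tau_-,\tau_+]}|z|<R,\ |y|\le R\}$. We claim that, for $x\in\R^2$,
\begin{equation}\label{eq:loc}
\big|\E[Y_R\,|\,\zeta_{s,t}(W)=x]-u_{s,t}^\ell(x)\big|\le C\frac{\alpha^2}Le^{-|x|/(16K)}.
\end{equation}
We use $e^{-R/(8K)}=(\alpha/L)^4$ and $|u^\ell_{s,t}(x)|\le\alpha e^{-|x|/K}$. These give the claim when $x\notin(-R,R)\times[-R,R]$, since $Y_R=0$ there.

Otherwise, take $\tau=\tau_s$. Let $\chi^+$ and $\chi^-$ be the indicators that $|z|<R$ throughout $[\tau,\tau_+]$ and $[\tau_-,\tau]$ respectively. Past and future are independent given $z_\tau$. By \eqref{eq:LZ}, the left side of \eqref{eq:loc} is thus at most
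$$
|u(\tau,z_\tau)|\,\P(\chi^+\chi^-=0\,|\,z_\tau)+\big|\E[Y^+\chi^+|z_\tau]\big|+\big|\E[Y^-\chi^-|z_\tau]\big|.
$$
By \eqref{eq:exit}, the probability of reaching $\pm R$ from $[-R/2,R/2]$ is at most $p:=CLe^{-R/2}$. Distinguishing whether $|z_\tau|\le R/2$, the first term is at most $\alpha(2p+e^{-R/(2K)})$.

For the second term, let $\hat Y^+$ be the integral $Y^+$ stopped when $|z|$ reaches $R$. It is centered, so $\E[Y^+\chi^+|z_\tau]=-\E[\hat Y^+(1-\chi^+)|z_\tau]$. Split $\hat Y^+$ at the first visit of $z$ to $[-R/2,R/2]$. The part before this visit has conditional $\mathbb L^2$ norm at most $C\alpha e^{-R/(2K)}$. The part after it has norm at most $C\alpha$. It contributes only if $z$ reaches $\pm R$ after the visit, which has probability at most $p$. So the second term is at most $C\alpha(e^{-R/(2K)}+\sqrt p)$. The third term is symmetric.

The sum is at most $C\alpha Le^{-R/(4K)}$. Since $|x|\le2R$, this proves \eqref{eq:loc}.

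\smallskip\noindent\textbf{Step 3: moments.} Let $Q:=\int\omega_K(z_\tau)^2d\tau$, integrated from $\tau_-$ until $|z|\ge R$ or $\tau=\tau_+$. Start the process at any $|z|\le R$. After time $\log R$, its mean is at most $1$ in absolute value, so $\E_z[e^{2|z_\tau|}]\le C$. Before that time we use $\omega_K^2\le\sqrt L$. By \eqref{eq:R},
$$
\sup_{|z|\le R}\int_0^L\E_z[\omega_K(z_\tau)^2]\,d\tau\le\sqrt L\log R+CL\le CK'L.
$$
Expanding $Q^k$ as an iterated integral and using the Markov property, as in Khas'minskii's lemma, gives $\E[Q^k]\le k!\,(CK'L)^k$.

Now use \eqref{eq:LZ} with $\tau=\tau_-$, and the Burkholder--Davis--Gundy inequality with its constant $C\sqrt q$ for continuous martingales. Conditionally on $y$, we get
$$
\|Y_R\|_q\le C\frac\alpha Le^{-|y|/K}\big(L^{1/4}+q\sqrt{K'L}\big)\le\beta q\,e^{-|y|/K},\qquad\beta:=CK'\alpha L^{-1/2}.
$$
Therefore $\vartheta_t^\ell:=Y_R\1\{|Y_R|\le\beta R^3\}$ is $\beta$-confined. Markov's inequality with $q=R^3/3$ gives $\E|Y_R-\vartheta_t^\ell|\le\beta R^3e^{-R^3/3}$.

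\smallskip\noindent\textbf{Step 4: conclusion.} Let $f$ be a $(\delta,\zeta)$-test. The measure $k_A(\cdot,\zeta)\gamma_2$ is Gaussian, with mean $A^\top\zeta$ and covariance at most $I$. By \eqref{eq:k3}, the error \eqref{eq:loc} contributes at most
$$
C\frac{\alpha^2}L\langle\zeta\rangle^6e^{-|\zeta|/(64K)}.
$$
On $\{Y_R\ne0\}$ we have $|\zeta_{s,t}(W)|\le2R$. By \eqref{eq:k1}, the truncation of Step 3 contributes at most
$$
C\delta^{-1}\beta R^6e^{4R^2-R^3/3}\langle\zeta\rangle^3e^{-|\zeta|^2/64}.
$$
Since $R\ge32$, we have $R^6e^{4R^2-R^3/3}\le Ce^{-R}\le C\alpha^2/L$. Both contributions have the required size, because $\Omega_{K'}(\zeta)\ge e^{-|\zeta|/(128K)}$.
\end{proof}

\subsection{The Quadratic Remainder}

\begin{proof}[\bf Proof of Lemma \ref{lem:quad}]
Put $\bar\beta:=h\beta$ and $\kappa:=\bar\beta R^3\le\delta R^{-2}\le10^{-4}$. Then $|\theta_i|\le\kappa$ and $\|\theta_i\|_q\le\bar\beta q$ for all $i$. Let $Z=(Z_1,Z_2):=\zeta_{s,t}(W)$ and $U:=\zeta_{s,t}(M-W)$.

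For martingale differences $e_i$ and $q\ge2$, one has $\|\sum_ie_i\|_q^2\le(q-1)\sum_i\|e_i\|_q^2$; see Rio \cite{Rio}. Together with \eqref{eq:Gamma}, this gives
\begin{equation}\label{eq:U}
\|U\|_q\le12\sqrt q\,\min(\kappa,\bar\beta q).
\end{equation}
In particular $\E[e^{8|U|^2}]\le C$, and $\E[e^{x|U|}]\le Ce^{C\kappa^2x^2}$ for $x\ge0$. The quantity to be estimated is at most
$$
\mathcal E:=\langle\zeta\rangle^3\,\E\Big[|\theta_t^\ell|\,|U|\,(\langle Z\rangle+|U|)^3\sup_{0\le x\le1}k_A(Z+xU,\zeta)\Big].
$$
Recall that $|Z|\le2R$ on $\{\theta_t^\ell\ne0\}$. We distinguish two cases.

\smallskip\noindent\textbf{Case 1: $|\zeta|>32R$.} By \eqref{eq:k1}, the supremum is at most
$$
\delta^{-1}e^{8R^2+2|U|^2-|\zeta|^2/64}\le\delta^{-1}e^{2|U|^2-|\zeta|^2/128}.
$$
H\"older's inequality and \eqref{eq:U} give $\mathcal E\le C\delta^{-1}\bar\beta^2\langle\zeta\rangle^3e^{-|\zeta|^2/128}\le C\delta^{-1}\bar\beta^2\Omega_{K'}(\zeta)$.

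\smallskip\noindent\textbf{Case 2: $|\zeta|\le32R$.} By \eqref{eq:k2}, the supremum is at most $k_A(Z,\zeta)e^{68R|U|/\delta}$. Let $q:=2+|\zeta|^2$, with conjugate exponent $q'\le2$. The four variables
$$
|\theta_t^\ell|e^{|Z_2|/K},\qquad|U|,\qquad(\langle Z\rangle+|U|)^3,\qquad e^{68R|U|/\delta}
$$
have $\mathbb L^{4q}$ norms at most $C\bar\beta q$, $C\bar\beta q^{3/2}$, $Cq^{3/2}$ and $C$ respectively. For the last one we used $q\le CR^2$ and $\kappa R^2\le\delta$.

Write $\zeta=(z,y)$ and $m:=(|y|/4-|z|)^+$. By \eqref{eq:k1} and \eqref{eq:k3},
$$
\big\|k_A(Z,\zeta)e^{-|Z_2|/K}\big\|_{q'}\le\Big(\sup_xk_A(x,\zeta)\Big)^{1/q}\,\E\big[k_A(Z,\zeta)e^{-|Z_2|/K}\big]^{1/q'}\le C\delta^{-1}e^{-m/(2K)}.
$$
H\"older's inequality now gives $\mathcal E\le C\delta^{-1}\bar\beta^2\langle\zeta\rangle^{11}e^{-m/(2K)}$.

It remains to compare this with the two terms in the minimum defining $\Omega_{K'}$. Since $|y|\le4m+4|z|$,
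$$
\langle\zeta\rangle^{11}e^{-m/(2K)}\le CK^{11}\langle z\rangle^{11}e^{-m/(4K)}\le CK^{11}e^{|z|}e^{-|y|/K'}.
$$
By \eqref{eq:R}, $R^{11}\le C(K')^{11}L^{1/8}$ and $e^{64R/K'}\le CL^{1/8}$. Since $|\zeta|\le32R$, this gives
$$
\langle\zeta\rangle^{11}\le C(K')^{11}L^{1/4}e^{-(|z|+|y|)/K'}.
$$
Hence $\mathcal E\le C(K')^{11}\delta^{-1}\bar\beta^2\,\Omega_{K'}(\zeta)$.
\end{proof}

\end{document}
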